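\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dB}{\,\hat dB}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Uncomputability of the Optimal Value for a Scalar Linear Forward-Backward Doubly Stochastic Control System and Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We exhibit one scalar linear forward-backward doubly stochastic control system for which no algorithm, given the cost functional, approximates the optimal value within $1/3$. The coefficients are deterministic, the control enters only the drifts, and the control domain may be $\{-1,1\}$ or $[-1,1]$. The costs are nonconvex trigonometric polynomials in the two states and one martingale integrand. If the controls may not observe the backward noise, the value of the same problem is computable. As applications, we obtain uncomputability for strictly monotone fully coupled systems, with the monotonicity constant as part of the input, and we rule out computable error bounds for numerical schemes on this class of costs. The proof rests on the undecidability of subgroup tests, due to Bowen, Chapman, Lubotzky and Vidick.
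\end{abstract}

\section{Introduction}

Control theory supplies conditions that a minimizer must satisfy, and it supplies ways of finding the minimum. For the controlled diffusion
\begin{equation}
dx_t=b(t,x_t,v_t)\,dt+\sigma(t,x_t,v_t)\,dW_t
\end{equation}
both are available without convexity. Peng \cite{Pe} proved the general maximum principle. For bounded regular data, Krylov \cite{Kr} showed that freezing the control on time steps of length $\tau$ changes the value by $O(\tau^{1/6})$, and the exponent was raised to $1/4$ in \cite{JPR}.

Pardoux and Peng \cite{PP} introduced backward doubly stochastic differential equations, and Peng and Shi \cite{PS} introduced their forward-backward version (FBDSDEs in short). Zhang and Shi \cite{ZS} studied the control system
\begin{equation}\label{gen}
\left\{
\begin{aligned}
dy_t&=f(t,\zeta_t,v_t)\,dt+g(t,\zeta_t)\,dW_t-z_t\dB_t, & y_0&=x,\\
dY_t&=-F(t,\zeta_t,v_t)\,dt-G(t,\zeta_t)\dB_t+Z_t\,dW_t, & Y_T&=h(y_T),
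\end{aligned}\right.
\end{equation}
where $\zeta=(y,Y,z,Z)$, with the cost
\begin{equation}\label{gencost}
\E\Big[\int_0^T l(t,\zeta_t,v_t)\,dt+\Phi(y_T)+\gamma(Y_0)\Big].
\end{equation}
They gave a maximum principle under a monotonicity condition, with no convexity of the cost or of the control domain. Related necessary conditions, and sufficient conditions under convexity, can be found in \cite{HPW,SW,ZS2}.

In a nonconvex problem the maximum principle only selects candidates. To judge a candidate one needs a lower bound for the value. This leads to a question that seems not to have been asked: \emph{can the infimum of \eqref{gencost} be computed at all?}

We show that it cannot, already for the single scalar linear system \eqref{sys} below. Its costs are trigonometric polynomials in $(y,Y,z)$ with rational data, piecewise constant in time. No algorithm distinguishes the costs of value at most $0$ from those of value at least $1$ (Theorem \ref{main}). The second noise is responsible: for the same system and costs, the value over controls adapted to $W$ alone is computable (Theorem \ref{classical}). Our construction uses the dependence of the cost on $z$, and we make no claim about costs that are convex or independent of $z$.

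Earlier negative results in control concern other models. They include NP-hardness of a discrete version of Witsenhausen's problem \cite{PT}, undecidability for partially observed problems on an infinite horizon \cite{MHC}, and undecidability of digitized quantum control through Diophantine equations \cite{BP}. A reduction from nonlocal games has recently been used for Gaussian networks \cite{GN}. Our one deep external input is the undecidability theorem for finite permutation actions in \cite{BCLV,BCV}, which builds on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{JNVWY}.

The link with permutations comes from the equation $dy=\rho z\,dW-z\dB$, $0<\rho<1$, a special case of the state equation in \cite[Section 6]{ZS}. It transfers dependence on $B$ to $W$. As a result, when the initial state is a multiple Wiener integral, $z$ displays the sections of its kernel in every variable. A running cost can then ask that kernels multiply like permutation matrices, without any bound on their size. Two difficulties have to be overcome. Arbitrary $L^2$ kernels of small cost must be rounded to true permutations, and a single scalar state must be made to represent many kernels consistently.

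Section 2 states the problem and the tools. Section 3 contains the rounding lemma, and Section 4 turns it into a variational problem. The main theorem is proved in Section 5. Section 6 treats controls adapted to $W$, and Section 7 gives the applications.

\section{Statement of the problem}

Let $W$ and $B$ be independent one-dimensional Brownian motions on $[0,9]$. Put $\F_t=\F^W_t\vee\F^B_{t,9}$, where $\F^B_{t,9}$ is generated by the increments of $B$ after $t$, and all $\sigma$-fields are completed. Let $M^2$ be the space of jointly measurable square integrable processes that are $\F_t$-measurable at almost every time $t$. The backward It\^o integral is written $\hat dB$. Every $L^2$ norm, including that of $M^2$, is written $\|\cdot\|$. Set
\[
I_i=[5+i,6+i),\qquad (\rho_1,\rho_2,\rho_3)=(\tfrac12,\tfrac13,\tfrac15),\qquad \rho(t)=\sum_{i=1}^3\rho_i\one_{I_i}(t).
\]
Fix a Borel set $\mathcal U$ with $\{-1,1\}\subset\mathcal U\subset[-1,1]$. The admissible controls are the $\mathcal U$-valued elements of $M^2$. The state equation is
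\begin{equation}\label{sys}
\left\{
\begin{aligned}
dy_t&=\one_{[2,3]}(t)v_t\,dt+\big(\one_{[0,1]}(t)+\rho(t)z_t\big)dW_t-z_t\dB_t, & y_0&=0,\\
dY_t&=-\one_{[4,5]}(t)v_t\,dt-\rho(t)Z_t\dB_t+Z_t\,dW_t, & Y_9&=y_9.
\end{aligned}\right.
\end{equation}
The cost and the value are
\begin{equation}\label{cost}
J(v)=\E\Big[\int_0^9 l(t,y_t,Y_t,z_t)\,dt+\gamma(Y_0)\Big],\qquad V(l,\gamma)=\inf_v J(v).
\end{equation}

\begin{definition}
A function of $x\in\R^n$ is elementary if it is a finite sum of terms $c\cos(\langle\lambda,x\rangle+c')$ with rational $c,c',\lambda$. A cost $(l,\gamma)$ is elementary if $l$ depends on $t$ only through its integer part, and $\gamma$ and each $l(t,\cdot)$ are elementary.
\end{definition}

An elementary cost is thus a finite list of rationals. Our problem is whether $V(l,\gamma)$ can be approximated from this list.

\begin{proposition}\label{wp}
For $f,\bar f,g,\bar g\in M^2$, the system
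\[
dy=f\,dt+(g+\rho z)\,dW-z\dB,\qquad dY=-\bar f\,dt-(\bar g+\rho Z)\dB+Z\,dW,
\]
with $y_0=0$ and $Y_9=y_9$, has a unique solution $\zeta=(y,Y,z,Z)$ in $M^2$. For an absolute integer $C_0$,
\[
\|\zeta\|+\|Y_0\|\le C_0\|(f,\bar f,g,\bar g)\|.
\]
\end{proposition}

Since $\rho\le1/2$, this is \cite[Theorem 1.1]{PP}, applied first to the time reversal of the forward equation and then to the backward equation. The bound follows from It\^o's formula for $y^2$ and $Y^2$.

For $\eta\in L^2(\F_5)$, let $\zeta[\eta]=(y[\eta],Y[\eta],z[\eta],Z[\eta])$ be the solution of \eqref{sys} on $[5,9]$ with $y_5=\eta$. It does not involve the control, and it is linear in $\eta$. The same energy estimate gives $\|\zeta[\eta]\|\le C_0\|\eta\|$, after enlarging $C_0$.

Let $\Gamma$ be the operator on $L^2(\F^B_{6,9})$ that multiplies the Wiener chaos of degrees $(n_1,n_2,n_3)$ on $(I_1,I_2,I_3)$ by $\prod_i\rho_i^{2n_i}$. For nonempty $S\subset\{1,2,3\}$, let $\HH_S$ be the chaos of degree one on $I_i$ for $i\in S$, and of degree zero on the other intervals. We identify $F\in\HH_S$ isometrically with its kernel in $L^2(\prod_{i\in S}I_i)$. Conditioning, Minkowski's inequality and induction on $|S|$ give the standard bound
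\begin{equation}\label{four}
\E F^4\le3^{|S|}\|F\|^4 .
\end{equation}
For $i\in S$ and $t\in I_i$, let $\partial_tF$ be the integral of the section of the kernel at $t$, taken against $dW$ on the intervals before $I_i$ and against $dB$ on those after $I_i$. If $S=\{i\}$, this is just the value of the kernel at $t$.

\begin{lemma}\label{free}
\begin{enumerate}
\item[(i)] $\zeta[\beta]=(\beta,\beta,0,0)$ for $\beta\in L^2(\F_5^W)$. If $\beta$ is also bounded, then $\zeta[\beta\eta]=\beta\zeta[\eta]$.
\item[(ii)] If $|\eta|\le c$, then $|y_t[\eta]|\le c$ and $|Y_t[\eta]|\le c$. If $\eta$ is $\F^W_1\vee\F^B_{5,9}$-measurable, so is $Y_5[\eta]$.
\item[(iii)] If $\eta\in L^2(\F^B_{5,9})$, then $\zeta[\eta]$ is independent of $\F_5^W$. For $t\in[5,6]$ we then have $y_t[\eta]=\E[\eta|\F^B_{t,9}]$ and $Y_t[\eta]=\Gamma y_6[\eta]$.
\item[(iv)] If $F\in\HH_S$, $i\in S$ and $t\in I_i$, then $z_t[F]=\big(\prod_{j\in S,\,j<i}\rho_j\big)\partial_tF$.
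\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mathsf e(X)=\exp(X-\frac12\E X^2)$. Take $\eta=\beta\,\mathsf e(\int_5^9h\,dB)$ with $h$ deterministic and $\beta$ bounded and $\F^W_5$-measurable. The product rule shows that
\begin{align*}
y_t&=\beta\,\mathsf e\Big(\int_5^t\rho h\,dW+\int_t^9h\,dB\Big), & z_t&=h(t)y_t,\\
Y_t&=\beta\,\mathsf e\Big(\int_5^t\rho h\,dW+\int_t^9\rho^2h\,dB\Big), & Z_t&=\rho(t)h(t)Y_t .
\end{align*}
These are Mehler formulas. Let $W'$ be a further independent Brownian motion. We obtain $y_t$ from $\eta$ by replacing $dB$ on $[5,t]$ with $\rho\,dW+\sqrt{1-\rho^2}\,dW'$ and averaging over $W'$. We obtain $Y_t$ if we also replace $dB$ on $[t,9]$ with $\rho^2dB+\sqrt{1-\rho^4}\,dW'$. The above variables $\eta$ span a dense subspace, so these descriptions hold for all $\eta$, and (i)--(iii) follow.

For (iv), take $\beta=1$ and $h=\sum_{j\in S}\epsilon_jh_j$ with $h_j$ supported in $I_j$, and differentiate once in each $\epsilon_j$ at $0$. This proves (iv) for product kernels. Linearity and density finish the proof.
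\end{proof}

Finally we state the external result. A \emph{test} $\T=(\Sigma,K,\mathcal P)$ consists of a finite set $\Sigma$, a ball $K$ of radius at least one about the identity $e$ in the free group on $\Sigma$, and a family $\mathcal P$ of subsets of $K$. Given a right action of the free group on a nonempty finite set, call a point $x$ \emph{bad} if $\{w\in K:xw=x\}\notin\mathcal P$. Let $\df(\T)$ be the infimum, over all such actions, of the proportion of bad points.

\begin{proposition}[\cite{BCLV,BCV}]\label{AL}
There is an algorithm that assigns to each Turing machine $M$ a test $\T_M$ such that $\df(\T_M)=0$ if and only if $M$ halts.
\end{proposition}

Indeed, \cite[Theorems 7.3 and 7.4]{BCLV}, the second of which is proved in \cite[Theorem 1.1]{BCV}, give a subgroup test, computable from $M$, whose sofic value is $1$ if $M$ halts and is less than $1$ otherwise. Take for $K$ a ball containing all its words, and for $\mathcal P$ the sets that pass every challenge of positive probability.

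\section{Approximate kernels and finite actions}

Fix a test $\T$ and put $q=|K|$. Define
\[
\mathcal C=\big\{(c_w)\in\{1,\dots,q\}^K:\ \{w:c_w=c_e\}\in\mathcal P\big\}.
\]
A \emph{kernel system} consists of real Borel functions $c^i_w\in L^2(I_i)$ and $A^{ij}_w\in L^2(I_i\times I_j)$, for $i\ne j$ and $w\in K$, such that $A^{ji}_{w^{-1}}(s,r)=A^{ij}_w(r,s)$. We write
\[
A^{ij}_w(r)=A^{ij}_w(r,\cdot)\in L^2(I_j),\qquad \pi^{ij}_w(dr,ds)=A^{ij}_w(r,s)^2\,dr\,ds .
\]
Consider the following conditions on a sequence of kernel systems, whose index we suppress. They are required whenever $\{i,j,k\}=\{1,2,3\}$ and $u,w,uw\in K$.
\begin{enumerate}
\item[(K1)] $\|A^{ij}_w(r)\|^2\to1$ in $L^1(I_i,dr)$.
\item[(K2)] For each $\delta>0$, the $\pi^{ij}_u$-measure of the set where
\[
\|A^{ik}_{uw}(r)-A^{jk}_w(s)\|+|c^i_{uw}(r)-c^j_w(s)|>\delta
\]
tends to zero.
\item[(K3)] In measure on $I_i$, $\dist\big((c^i_w(r))_{w\in K},\mathcal C\big)\to0$ and
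\[
\big(1-|c^i_w(r)-c^i_e(r)|\big)^+\,\|A^{ij}_w(r)-A^{ij}_e(r)\|\to0 .
\]
\end{enumerate}
By (K1), both marginals of $\pi^{ij}_w$ converge to Lebesgue measure in total variation.

The next proof uses correlated sampling \cite{Ho,KT}, in its Poisson form \cite{AS}, and the level-set device familiar from amenability \cite{Na}.

\begin{lemma}\label{round}
If a sequence of kernel systems satisfies (K1)--(K3), then $\df(\T)=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: countable labels.} For $j=2,3$, take independent Poisson processes $\Pi_j$ on $I_j\times(0,\infty)^2$ with Lebesgue intensity. For $\alpha\in L^2(I_j)$ put $p_\alpha=\alpha^2/\|\alpha\|^2$, with $p_0=1$. Among the points $(x_1,x_2,x_3)$ of $\Pi_j$ with $x_2<p_\alpha(x_1)$, select the one with the least $x_3$, and call its first coordinate $H_j(\alpha)$. Then $H_j(\alpha)$ has density $p_\alpha$. If the first point under $p_\alpha\vee p_\beta$ lies under $p_\alpha\wedge p_\beta$, then $H_j(\alpha)=H_j(\beta)$. Hence, for $\alpha\neq0$,
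\begin{equation}\label{hash}
\PP\big(H_j(\alpha)\ne H_j(\beta)\big)\le\|p_\alpha-p_\beta\|_{L^1}\le4\|\alpha-\beta\|/\|\alpha\| .
\end{equation}
Let $\bar c$ denote an integer nearest to $c$, and define
\[
\theta^i_w(r)=\big(H_3(A^{i3}_w(r)),\ \bar c^{\,i}_w(r)\big),\qquad i=1,2.
\]
For fixed $\Pi_3$, these functions take countably many values. Let $w,u,wu\in K$. By (K1), (K2) and \eqref{hash},
\begin{equation}\label{shift}
\E\,\pi^{12}_w\big\{(r,s):(\theta^1_w(r),\theta^1_{wu}(r))\ne(\theta^2_e(s),\theta^2_u(s))\big\}\to0 .
\end{equation}
Let $r$ be uniform on $I_1$ and independent of $\Pi_2,\Pi_3$, and write $\theta_w=\theta^1_w(r)$. By (K1), (K3) and \eqref{hash}, with probability $1-o(1)$ the vector $(\bar c^{\,1}_w(r))_w$ lies in $\mathcal C$, and $\bar c^{\,1}_w(r)=\bar c^{\,1}_e(r)$ implies $\theta_w=\theta_e$. Thus
\begin{equation}\label{pattern}
\PP\big(\{w\in K:\theta_w=\theta_e\}\notin\mathcal P\big)\to0 .
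\end{equation}

\emph{Step 2: one label determines the others.} Put
\[
t=H_3(A^{13}_e(r)),\qquad s=H_2(A^{12}_e(r)),\qquad s'=H_2(A^{32}_e(t)).
\]
The pair $(r,t)$ is independent of $\Pi_2$, and by (K1) its law is within $o(1)$ of $\pi^{13}_e$ in total variation. So (K2), with $(i,j,k)=(1,3,2)$, and \eqref{hash} give $\PP(s\ne s')\to0$. Likewise $(r,s)$ is independent of $\Pi_3$, and its law is within $o(1)$ of $\pi_e^{12}$. So \eqref{shift} with $w=e$ gives $\PP(\theta_u\ne\theta^2_u(s))\to0$.

Define $f_u(x,c)=\theta^2_u(H_2(A^{32}_e(x)))$. This map depends only on $\Pi_2,\Pi_3$ and the kernel system. Since $t$ is the first coordinate of $\theta_e$, we obtain
\begin{equation}\label{function}
\PP\big(\theta_u\ne f_u(\theta_e)\big)\to0,\qquad u\in K.
\end{equation}

\emph{Step 3: almost measure preserving maps.} For each member of the sequence, fix a realization of $(\Pi_2,\Pi_3)$ for which the sum of the finitely many conditional errors in \eqref{shift}--\eqref{function} is at most its mean. From now on only $r$ is random. Let $\nu$ be the law of $\theta_e$, which is countably supported.

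By \eqref{shift} and (K1), the laws of $(\theta_w,\theta_{wu})$ and $(\theta_e,\theta_u)$ are $o(1)$ apart in total variation, since both are close to the law of $(\theta^2_e,\theta^2_u)$ on $I_2$. Hence $\theta_{wu}=f_u(\theta_w)$ with probability $1-o(1)$, and the image of $\nu$ under $f_u$ is within $o(1)$ of $\nu$. For a reduced word $w=u_1\cdots u_n\in K$ put $\tilde f_w=f_{u_n}\circ\dots\circ f_{u_1}$, and let $\tilde f_e$ be the identity. Then \eqref{pattern} gives
\begin{equation}\label{pat2}
\nu\big\{x:\{w\in K:\tilde f_w(x)=x\}\notin\mathcal P\big\}\to0 .
\end{equation}
For $u\in\Sigma$, let $G_u$ be the set of atoms $x$ of $\nu$ with $f_{u^{-1}}(f_u(x))=x$. Then $\nu(G_u)\to1$ and $f_u$ is injective on $G_u$. Consequently
\begin{equation}\label{mass}
\sum_{x\in G_u}\min\{\nu(x),\nu(f_u(x))\}\to1 .
\end{equation}

\emph{Step 4: permutations.} Consider the finite set
\[
X=\{(x,n):n\in\mathbf N,\ 1\le n\le L\nu(x)\}.
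\]
By \eqref{mass}, we can choose $L$ so large, for each member of the sequence, that $|X|/L\to1$ and each partial injection $(x,n)\mapsto(f_u(x),n)$, $x\in G_u$, of $X$ into itself is defined on a proportion $1-o(1)$ of $X$. Extend each of them to a permutation of $X$. On the range of the partial injection, the inverse permutation is $(x,n)\mapsto(f_{u^{-1}}(x),n)$.

These permutations define a right action of the free group. They preserve the uniform measure, so a union bound gives $(x,n)w=(\tilde f_w(x),n)$ for all $w\in K$ on a proportion $1-o(1)$ of $X$. The first coordinate of a uniform point of $X$ has law within $o(1)$ of $\nu$. By \eqref{pat2}, the proportion of bad points tends to zero.
\end{proof}

\section{A variational problem on Wiener space}

We now express (K1)--(K3) by an integral functional. Let $\HH=\prod_{a=1}^m\HH_{S_a}$ be the space of vectors $F=(F_1,\dots,F_m)$ with the following coordinates:
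\begin{align*}
&A^{ij}_w\in\HH_{\{i,j\}} &&(i<j,\ w\in K),\\
&c^i_w\in\HH_{\{i\}} &&(1\le i\le3,\ w\in K),\\
&P^{ij}_{u,w}\in\HH_{\{1,2,3\}},\quad Q^{ij}_{u,w}\in\HH_{\{i,j\}} &&(i\ne j,\ u,w,uw\in K).
\end{align*}
We use $A^{ji}_{w^{-1}}$ as a second name for the random variable $A^{ij}_w$. The coordinates of the first two kinds then form a kernel system. Let $\mathcal A$ be the set of indices of the first kind. The function
\[
\Delta(x;x',x'')=1\wedge\frac{|x-x'x''|}{1+x'^2+x''^2}
\]
is bounded and Lipschitz. For $t\in I_i$, let $\ell(t,\partial_tF)$ be the sum of the terms below, where $\partial=\partial_t$. Each term is summed over those of the indices $j,u,w$ that it contains, with $\{j,k\}=\{1,2,3\}\setminus\{i\}$:
\begin{align}
&\exp(1/2)\cos(\partial A^{ij}_w)-1,\label{ta}\\
&\Delta(\partial P^{ij}_{u,w};\partial A^{ij}_u,\partial A^{ik}_{uw})+\Delta(\partial P^{ji}_{u,w};\partial A^{ji}_u,\partial A^{ik}_{w}),\label{tb}\\
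&\Delta(\partial Q^{ij}_{u,w};\partial A^{ij}_u,\partial c^{i}_{uw})+\Delta(\partial Q^{ji}_{u,w};\partial A^{ji}_u,\partial c^{i}_{w}),\label{tc}\\
&\big(1-|\partial c^i_w-\partial c^i_e|\big)^+\big(1\wedge|\partial A^{ij}_w-\partial A^{ij}_e|\big),\label{td}\\
&1\wedge\dist\big((\partial c^i_{w'})_{w'\in K},\mathcal C\big).\label{te}
\end{align}
Thus $\ell(t,\cdot)$ is bounded and Lipschitz, and it involves only coordinates with $i\in S_a$. Define
\[
\mathcal E(F)=\sum_{a\in\mathcal A}\big(\|F_a\|^2-1\big)+\E\int_6^9\ell(t,\partial_tF)\,dt,\qquad \mathcal E_*=\inf_{F\in\HH}\mathcal E(F).
\]

\begin{lemma}\label{var}
If $\df(\T)>0$, then $\mathcal E_*>0$. If $\df(\T)=0$, then for every $\delta>0$ there is $F\in\HH$ with $\mathcal E(F)\le\delta$ and $\E F_a^4\le27q^4$ for all $a$.
\end{lemma}

\begin{proof}
The variable $\partial_rA^{ij}_w$, $r\in I_i$, is centered Gaussian with variance $\|A^{ij}_w(r)\|^2$. So the first sum in $\mathcal E$ and the terms \eqref{ta} together contribute
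\begin{equation}\label{psi}
\sum_{i\ne j}\sum_{w}\int_{I_i}\psi\big(\|A^{ij}_w(r)\|^2\big)\,dr,\qquad \psi(x)=\exp\Big(\frac{1-x}2\Big)-1-\frac{1-x}2 .
\end{equation}
The function $\psi$ is nonnegative, vanishes only at $1$, and grows linearly. All the remaining terms are nonnegative.

Suppose that $\mathcal E(F)\to0$ along a sequence. We verify (K1)--(K3), so that Lemma \ref{round} gives the first assertion. Condition (K1) follows from \eqref{psi}, and the first half of (K3) from \eqref{te}. Hence the variables $\partial A$ and $\partial c$ are tight on $I_i\times\Omega$. It follows that every difference $x-x'x''$ occurring in \eqref{tb} and \eqref{tc} tends to zero in measure on $I_i\times\Omega$. By \eqref{td}, so does
\[
\big(1-|\partial c^i_w-\partial c^i_e|\big)^+\big(\partial A^{ij}_w-\partial A^{ij}_e\big).
\]
At a fixed time $r$, each of these quantities is a linear or bilinear form $U_r$ in independent white noises. By \eqref{four} and the Paley--Zygmund inequality,
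\[
\PP\big(|U_r|\ge\tfrac12\|U_r\|\big)\ge\tfrac1{16}.
\]
Therefore $\|U_r\|\to0$ in measure on $I_i$. This gives the second half of (K3).

Now write $P(r,s,t)$, $(r,s,t)\in I_i\times I_j\times I_k$, for the kernel of $P^{ij}_{u,w}$. The first term of \eqref{tb} on $I_i$ and the second term on $I_j$ show that
\begin{align*}
d_1(r)&=\|P(r,\cdot,\cdot)-A^{ij}_u(r,\cdot)\otimes A^{ik}_{uw}(r)\|,\\
d_2(s)&=\|P(\cdot,s,\cdot)-A^{ij}_u(\cdot,s)\otimes A^{jk}_{w}(s)\|
\end{align*}
tend to zero in measure. Let $G=\{d_1\le1\}\times\{d_2\le1\}$. By (K1), the complement of $G$ has $\pi^{ij}_u$-measure $o(1)$. Moreover,
\[
\int_G\|A^{ik}_{uw}(r)-A^{jk}_w(s)\|^2\,d\pi^{ij}_u\le2\int_{I_i}(d_1\wedge1)^2dr+2\int_{I_j}(d_2\wedge1)^2ds\to0 .
\]
The same argument with $Q^{ij}_{u,w}$ and \eqref{tc} applies to $c^i_{uw}(r)-c^j_w(s)$. This proves (K2).

For the second assertion, take an action on a finite set $X$ with a proportion at most $\delta/3$ of bad points. The graph that joins $x$ to each $xw\ne x$, $w\in K$, has degrees less than $q$. So there is a coloring $c:X\to\{1,\dots,q\}$ such that, for $w\in K$, $c(xw)=c(x)$ exactly when $xw=x$. Divide each $I_i$ into equal cells indexed by $X$, and let $[r]$ be the index of the cell containing $r$. Put
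\[
A^{ij}_w(r,s)=|X|^{1/2}\,\one\{[s]=[r]w\},\qquad c^i_w(r)=c([r]w),
\]
and
\begin{align*}
P^{ij}_{u,w}(r,s,t)&=A^{ij}_u(r,s)A^{ik}_{uw}(r,t)=A^{ij}_u(r,s)A^{jk}_w(s,t),\\
Q^{ij}_{u,w}(r,s)&=A^{ij}_u(r,s)c^i_{uw}(r)=A^{ij}_u(r,s)c^j_w(s).
\end{align*}
Then \eqref{psi} and \eqref{tb}--\eqref{td} vanish, and \eqref{te} vanishes outside the cells of bad points. Thus $\mathcal E(F)\le\delta$. Every coordinate has norm at most $q$, so \eqref{four} gives the moment bound.
\end{proof}

The moment bound does not depend on $|X|$. This is what allows us to pass to bounded variables without knowing the size of the action.

All the functions constructed from now on are computable and depend on $t$ only through its integer part. Whenever they are bounded or Lipschitz, the bounds are computable. We use the following observation twice.
\begin{enumerate}
\item[(A)] Let $\varphi$ be bounded and Lipschitz, and let $C$ and $\epsilon>0$ be given. One can compute an elementary $\tilde\varphi$ such that $\E|\varphi(U)-\tilde\varphi(U)|\le\epsilon$ for all random vectors $U$ with $\|U\|\le C$.
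\end{enumerate}
Indeed, cut $\varphi$ off outside a large cube, extend it with period $2\pi n$ for a large integer $n$, take a Fej\'er mean, and round the amplitudes and phases. The result is uniformly close to $\varphi$ on the cube and is bounded by $1+\sup|\varphi|$. Chebyshev's inequality handles the complement of the cube.

Let $\Xi$ be the set of $\F^B_{5,9}$-measurable random vectors with values in $[-1,1]^m$. Functions of $(y,Y,z)$ are regarded as functions of $\zeta$.

\begin{lemma}\label{mix}
From $\T$ and a rational $\epsilon>0$, one can compute vectors $\lambda_1,\dots,\lambda_p\in\R^m$ with $|\lambda_k|_1\le1/8$, and bounded Lipschitz functions $l_k(t,\cdot)$ of $(y,Y,z)$, such that
\begin{equation}\label{Vstar}
V^*=\inf_{\xi\in\Xi}\ \sum_{k=1}^p\E\int_5^9l_k\big(t,\zeta_t[\langle\lambda_k,\xi\rangle]\big)\,dt
\end{equation}
satisfies $V^*\ge\mathcal E_*-\epsilon$, and also $V^*\le\epsilon$ if $\df(\T)=0$.
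\end{lemma}

\begin{proof}
Put $\varrho_a=\prod_{i\in S_a}\rho_i^2$. By Lemma \ref{free}(iv), rescaling the arguments of $\ell$ gives a bounded Lipschitz $\tilde\ell$ with $\tilde\ell(t,z_t[F])=\ell(t,\partial_tF)$ for $F\in\HH$. Here $z_t[F]=(z_t[F_a])_a$. For arbitrary $F\in L^2(\F^B_{5,9};\R^m)$ define
\begin{align*}
\mathcal J(F)={}&\E\int_5^6\Big[\kappa\sum_a\big(Y_t[F_a]-\varrho_ay_t[F_a]\big)^2+\sum_{a\in\mathcal A}\big(y_t[F_a]^2-1\big)\Big]dt\\
&+\E\int_6^9\tilde\ell(t,z_t[F])\,dt .
\end{align*}
By Lemma \ref{free}(iii), $\mathcal J=\mathcal E$ on $\HH$.

For general $F$, let $F'=\E[F|\F^B_{6,9}]$, let $F''$ be the orthogonal projection of $F'$ on $\HH$, and put $d=\|F'-F''\|$. The solutions started from $F$ and $F'$ agree on $[6,9]$. Lemma \ref{free}(iii) and Jensen's inequality therefore give $\mathcal J(F)\ge\mathcal J(F')$.

The eigenvalues of $\Gamma$ are $(2^{n_1}3^{n_2}5^{n_3})^{-2}$. By unique factorization, $\HH_{S_a}$ is exactly the eigenspace of $\varrho_a$. Every other eigenvalue is at distance at least $30^{-2}-31^{-2}>10^{-5}$ from $\varrho_a$. Hence
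\[
\mathcal J(F)\ge10^{-10}\kappa d^2+\mathcal E(F'')-2C_0\Lip(\tilde\ell)\,d .
\]
We can thus compute an integer $\kappa$ for which $\mathcal J\ge\mathcal E_*-\epsilon/2$ everywhere.

Next, $\mathcal J$ is Lipschitz on balls of $L^2$, with computable constants. If $\E F_a^4\le27q^4$, then clipping $F_a$ to $[-R,R]$ changes it by at most $\sqrt{27}\,q^2/R$ in $L^2$. By Lemma \ref{var}, we can compute an integer $R$ such that $\df(\T)=0$ implies $\inf_{\xi\in\Xi}\mathcal J(R\xi)\le\epsilon/2$.

Finally, $\|z[R\xi]\|\le C_0R\sqrt m$ for $\xi\in\Xi$. By (A), we can replace $\tilde\ell$ on each $I_i$ by an elementary function, changing $\mathcal J(R\xi)$ by at most $\epsilon/2$ uniformly in $\xi$. By linearity of $\zeta[\cdot]$, each cosine term and each quadratic term now depends on $\zeta[\langle\lambda,\xi\rangle]$ for a single vector $\lambda$. Rescale this vector so that $|\lambda|_1\le1/8$, and absorb the factor into the integrand. The quadratic terms involve only $y$ and $Y$, which are then bounded by $1/8$ by Lemma \ref{free}(ii). Clipping their arguments changes nothing and makes them bounded and Lipschitz.
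\end{proof}

\section{Uncomputability of the optimal value}

It remains to realize \eqref{Vstar} by the scalar system. The controller encodes $\xi$ in $Y_0$, which cannot depend on $W$. The noise $W_1$ selects the index $k$. A penalty then forces $y_5$ to be close to $k+\langle\lambda_k,\xi\rangle$.

\begin{lemma}\label{sim}
From the data of \eqref{Vstar} and a rational $\epsilon>0$, one can compute an elementary cost with $|V(l,\gamma)-V^*|\le\epsilon$.
\end{lemma}

\begin{proof}
\emph{Step 1: the state before time $5$.} Taking conditional expectations in \eqref{sys}, we find that for every control and $t\le5$,
\begin{align*}
y_t&=W_{t\wedge1}+\E\Big[\int_0^t\one_{[2,3]}(s)v_s\,ds\,\Big|\,\F_t\Big],\\
Y_t&=\E\Big[Y_5+\int_t^5\one_{[4,5]}(s)v_s\,ds\,\Big|\,\F_t\Big].
\end{align*}
In the same way,
\begin{equation}\label{mart}
y_5=\E[y_t|\F_5]\quad(3\le t\le5),\qquad Y_r=\E[Y_t|\F_r]\quad(0\le r\le t\le4).
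\end{equation}
Together with Lemma \ref{free}(i),(ii), the first two formulas give
\begin{equation}\label{bound}
|y_t|\vee|Y_t|\le2+|W_{t\wedge1}|,\qquad0\le t\le9 .
\end{equation}

\emph{Step 2: the cost after time $5$.} Let $k^*$ be the integer nearest to $W_1$. Put $\lambda_k=0$ for integers $k\notin\{1,\dots,p\}$, and set $\eta(\xi)=k^*+\langle\lambda_{k^*},\xi\rangle$. Choose a Lipschitz function $\chi$ equal to $1$ on $[-\frac18,\frac18]$ and to $0$ outside $[-\frac14,\frac14]$. Define
\[
\Lambda(t,y,Y,z)=\sum_{k=1}^p\frac{\chi(y-k)\,l_k(t,y-k,Y-k,z)}{\PP(k^*=k)}
\]
and $\Psi(\eta)=\E\int_5^9\Lambda(t,\zeta_t[\eta])\,dt$. The functional $\Psi$ has a computable Lipschitz bound $L$ on $L^2(\F_5)$.

By Lemma \ref{free}, on $\{k^*=k\}$ we have
\[
\zeta[\eta(\xi)]=(k,k,0,0)+\zeta[\langle\lambda_k,\xi\rangle].
\]
The last process is independent of $k^*$, and its first component is bounded by $1/8$. Thus $\Psi(\eta(\xi))$ equals the sum in \eqref{Vstar}, and $V^*=\inf_{\xi\in\Xi}\Psi(\eta(\xi))$.

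\emph{Step 3: the penalty.} Fix $\delta>0$. Choose a piecewise linear curve $D:[-\frac18,\frac18]\to[-1,1]^m$ whose image is $\delta$-dense in the maximum norm. Define
\[
\phi(k+\alpha)=k+\langle\lambda_k,D(\alpha)\rangle,\qquad k\in\mathbf Z,\ |\alpha|\le\tfrac18,
\]
and interpolate linearly in the gaps. Then $|\phi(x)-x|\le1/4$, and $\phi$ has a computable Lipschitz bound $L'$. Let $\sigma$ be the nearest-integer function, interpolated linearly on small symmetric neighborhoods of the half-integers. It is odd and Lipschitz, and $|\sigma(x)-x|\le1/2$. Take the neighborhoods so small that $L'\|\sigma(W_1)-k^*\|\le\delta$. Put
\begin{align*}
\mathcal R(v)={}&\E\int_3^4\Big[\big(Y_t-\sigma(W_1)-Y_0\big)^2+\big(y_t-\phi(Y_t)\big)^2\Big]dt\\
&+\E\big[\big((|Y_0|-\tfrac18)^+\big)^2\big],
\end{align*}
and $J'(v)=\Psi(y_5)+\kappa'\mathcal R(v)$.

This functional has the form \eqref{cost}. Indeed, let $r\in[1,2]$ and $t\in[3,4]$. Then $y_r=W_1$, and \eqref{mart} gives
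\[
\E[Y_tY_0]=\E Y_0^2,\qquad\E[Y_t\sigma(W_1)]=\E[Y_r\sigma(y_r)].
\]
Also $\E[Y_0\sigma(W_1)]=0$, because $Y_0$ is independent of $W$ and $\sigma$ is odd. Expanding the first square, we obtain
\begin{equation}\label{local}
\begin{aligned}
\mathcal R(v)={}&\E\int_1^2\big[\sigma(y_t)^2-2\sigma(y_t)Y_t\big]dt+\E\int_3^4\big[Y_t^2+(y_t-\phi(Y_t))^2\big]dt\\
&+\E\big[\big((|Y_0|-\tfrac18)^+\big)^2-Y_0^2\big].
\end{aligned}
\end{equation}

\emph{Step 4: the lower bound.} Given a control, let $\alpha$ be $Y_0$ clipped to $[-\frac18,\frac18]$, and put $\xi=\E[D(\alpha)|\F^B_{5,9}]\in\Xi$. The triangle inequality gives
\[
\Big(\int_3^4\|y_t-\phi(k^*+\alpha)\|^2dt\Big)^{1/2}\le(1+2L')\sqrt{\mathcal R(v)}+\delta .
\]
Since $\alpha$ depends only on $B$, we have $\E[\phi(k^*+\alpha)|\F_5]=\eta(\xi)$. By \eqref{mart}, the same bound therefore holds for $\|y_5-\eta(\xi)\|$. Hence
\begin{align*}
J'(v)&\ge V^*-L\delta-L(1+2L')\sqrt{\mathcal R(v)}+\kappa'\mathcal R(v)\\
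&\ge V^*-L\delta-\frac{L^2(1+2L')^2}{4\kappa'} .
\end{align*}

\emph{Step 5: the upper bound.} Given $\xi\in\Xi$, choose an $\F^B_{5,9}$-measurable $\alpha\in[-\frac18,\frac18]$ with $|D(\alpha)-\xi|_\infty\le\delta$. Put
\[
\eta=\phi(\sigma(W_1)+\alpha),\qquad\beta_1=\eta-W_1,\qquad\beta_2=\sigma(W_1)+\alpha-Y_5[\eta].
\]
We have $|\eta-\sigma(W_1)|\le3/8$. So $|\beta_1|\le7/8$ and, by Lemma \ref{free}(i),(ii), $|\beta_2|\le1/2$. Both variables are measurable for $\F^W_1\vee\F^B_{5,9}$, which is contained in $\F_t$ for $1\le t\le5$. Hence there is an admissible $\{-1,1\}$-valued control with
\[
\int_2^3v_t\,dt=\beta_1,\qquad\int_4^5v_t\,dt=\beta_2;
\]
it suffices to switch once from $1$ to $-1$ in each of the two intervals.

For this control, $y_t=\eta$ on $[3,5]$, $Y_t=\sigma(W_1)+\alpha$ on $[1,4]$, and $Y_0=\alpha$. Thus $\mathcal R(v)=0$. Since $\|\eta-\eta(\xi)\|\le2\delta$, we conclude that $\inf_vJ'(v)\le V^*+2L\delta$.

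\emph{Step 6: an elementary cost.} Choose first $\delta$ and then $\kappa'$ so that $|\inf J'-V^*|\le\epsilon/2$. The integrands in \eqref{local} are locally Lipschitz and grow at most quadratically. By \eqref{bound}, clipping $y$ and $Y$ in them at a computable level changes $J'$ by at most $\epsilon/4$, uniformly in $v$. All integrands are now bounded and Lipschitz, and $\|\zeta\|+\|Y_0\|\le2C_0$ by Proposition \ref{wp}. Applying (A), with total error $\epsilon/4$, completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Consider the system \eqref{sys} with $\{-1,1\}\subset\mathcal U\subset[-1,1]$. There is an algorithm that assigns to each Turing machine $M$ and each integer $n\ge1$ an elementary cost, whose value $V_{M,n}$ has the following properties.
\begin{enumerate}
\item[(i)] If $M$ halts, then $V_{M,n}\le0$ for every $n$.
\item[(ii)] If $M$ does not halt, then $V_{M,n}\to+\infty$ as $n\to\infty$.
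\end{enumerate}
Consequently, no recursively enumerable set of elementary costs contains all those with $V\ge1$ and none with $V\le0$. In particular, no algorithm computes $V(l,\gamma)$ within $1/3$ for all elementary costs.
\end{theorem}

\begin{proof}
Apply Lemmas \ref{mix} and \ref{sim}, with $\epsilon=1/n$, to the test $\T_M$ of Proposition \ref{AL}. Multiply the resulting cost by $n$ and subtract $2$. If $M$ halts, the value is at most $0$. Otherwise it is at least $n\mathcal E_*-4$, where $\mathcal E_*$ does not depend on $n$ and is positive by Lemma \ref{var}.

Suppose that a recursively enumerable set as in the statement exists. Then $M$ fails to halt exactly when the cost assigned to $(M,n)$ belongs to this set for some $n$. The non-halting machines would be recursively enumerable, which is false. An algorithm with error $1/3$ would give such a set, namely the costs for which its rational output exceeds $1/2$.
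\end{proof}

\section{Controls that do not observe the backward noise}

Let $V^W(l,\gamma)$ be the infimum of \eqref{cost} over the admissible controls that are adapted to $(\F^W_t)$.

\begin{theorem}\label{classical}
For the system \eqref{sys}, there is an algorithm that computes $V^W(l,\gamma)$ to any prescribed accuracy for every elementary cost.
\end{theorem}

\begin{proof}
For these controls $z=0$, and
\[
y_t=W_{t\wedge1}+\int_0^t\one_{[2,3]}v\,ds,\qquad Y_t=\E\Big[y_9+\int_t^9\one_{[4,5]}v\,ds\,\Big|\,\F^W_t\Big].
\]
In particular $|Y_t-y_t|\le2$. Let $\tau=1/N$ and $t_i=i\tau$, and let $C$ denote absolute constants. Since $\rho Z=0$ and $\|Z\|\le2C_0$,
\begin{equation}\label{mod}
\sum_{i<9N}\int_{t_i}^{t_{i+1}}\big(\|y_t-y_{t_i}\|^2+\|Y_t-Y_{t_i}\|^2\big)dt\le C\tau .
\end{equation}
Choose a rational step function $\chi_N$, with finitely many steps, such that $\|\chi_N(W_\tau)-W_\tau\|\le\tau^2$.

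A \emph{finite model} is the law of a sequence $\omega_i=(w_i,u_i,m_i)$, $1\le i\le9N$, of the following kind. The variable $w_i$ has the law of $\chi_N(W_\tau)$ and is independent of $(\omega_1,\dots,\omega_{i-1})$, while $u_i\in\tau\mathbf Z\cap[-1,1]$ and $m_i\in\tau\mathbf Z\cap[-2,2]$. Define
\begin{align*}
\hat y_i&=\sum_{j\le i}\big(\one_{(0,1]}(t_j)w_j+\tau\one_{(2,3]}(t_j)u_j\big),\\
\hat Y_i&=\E\Big[\hat y_{9N}+\tau\sum_{j>i}\one_{(4,5]}(t_j)u_j\,\Big|\,\omega_1,\dots,\omega_i\Big].
\end{align*}
The cost of the model is $\E[\tau\sum_{i<9N}l(t_i,\hat y_i,\hat Y_i,0)+\gamma(\hat Y_0)]$. The transition probabilities of $(u_i,m_i)$ range over a finite product of simplices, and the values of $\hat Y_i$ are polynomials in them. So the minimal cost $\hat V_N$ is computable by a grid search.

Given a control, set $w_i=\chi_N(W_{t_i}-W_{t_{i-1}})$, and obtain $u_i$ and $m_i$ by rounding $\tau^{-1}\int_{t_{i-1}}^{t_i}v\,ds$ and $Y_{t_i}-y_{t_i}$. This is a finite model, and $\|\hat y_i-y_{t_i}\|\le C\tau$. By the tower property, $\hat Y_i$ is within $C\tau$ of $\E[Y_{t_i}|\omega_1,\dots,\omega_i]$ in $L^2$. Now $Y_0$ is deterministic, and for $i\ge1$ the variable $Y_{t_i}$ is within $C\tau$ of $\hat y_i+m_i$, a function of $\omega_1,\dots,\omega_i$. Hence
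\begin{equation}\label{close}
\|\hat y_i-y_{t_i}\|+\|\hat Y_i-Y_{t_i}\|\le C\tau\quad\text{for all }i.
\end{equation}

Conversely, any finite model can be realized with these same $w_i$, by drawing $(u_i,m_i)$ with the help of the Brownian bridge of $W$ on $[t_{i-1},t_i]$. The conditional law of the future $\omega_j$ given $\F^W_{t_i}$ then depends only on $\omega_1,\dots,\omega_i$. Use on $[t_i,t_{i+1})$ a $\{-1,1\}$-valued control, determined by $u_i$, with mean $u_i$, where $u_0=0$. The delay by one step changes each drift sum by at most $2\tau$, so \eqref{close} holds again.

From \eqref{mod} and \eqref{close}, $|\hat V_N-V^W|\le C(\Lip l+\Lip\gamma)N^{-1/2}$, where the Lipschitz constants refer to the space variables.
\end{proof}

\section{Applications to fully coupled systems and numerical schemes}

The system \eqref{sys} satisfies the monotonicity inequality of \cite{ZS} only with constant zero. For rational $0<\mu\le1/(2C_0)$, consider instead the fully coupled system
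\begin{equation}\label{mu}
\left\{
\begin{aligned}
dy_t&=\big(\one_{[2,3]}v_t-\mu Y_t\big)dt+\big(\one_{[0,1]}+\rho z_t-\mu Z_t\big)dW_t-z_t\dB_t,\\
dY_t&=-\big(\one_{[4,5]}v_t+\mu y_t\big)dt-\big(\rho Z_t+\mu z_t\big)\dB_t+Z_t\,dW_t,\\
y_0&=0,\qquad Y_9=y_9 .
\end{aligned}\right.
\end{equation}
In the notation of \eqref{gen}, $h$ is increasing and the map $A=(-F,f,-G,g)$ satisfies
\[
\langle A(t,\zeta,v)-A(t,\zeta',v),\zeta-\zeta'\rangle=-\mu|\zeta-\zeta'|^2 .
\]
So hypotheses (H1)--(H3) of \cite{ZS} hold. Moreover the coefficients have bounded state derivatives, and elementary costs are bounded together with their state derivatives.

\begin{theorem}
No algorithm, given a rational $0<\mu\le1/(2C_0)$ and an elementary cost, computes the optimal value for \eqref{mu} within $1/4$.
\end{theorem}

\begin{proof}
Regard the four terms containing $\mu$ as forcing terms in Proposition \ref{wp}. Since $C_0\mu\le1/2$, the contraction principle gives a unique solution $\zeta^\mu$. If $\zeta$ solves \eqref{sys} with the same control, then $\|\zeta^\mu\|\le2\|\zeta\|\le4C_0$, and
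\[
\|\zeta^\mu-\zeta\|+\|Y^\mu_0-Y_0\|\le C_0\mu\|\zeta^\mu\|\le4C_0^2\mu .
\]
Given an elementary cost, we can therefore compute $\mu$ for which the values for \eqref{mu} and \eqref{sys} differ by at most $1/12$. An algorithm as in the statement would then contradict Theorem \ref{main}.
\end{proof}

Finally, there is no analogue for \eqref{sys} of the error estimate in the proof of Theorem \ref{classical}, whatever scheme is used.

\begin{corollary}
Let $V_N(l,\gamma)$ be real numbers that one algorithm computes, to any accuracy, from $N$ and the elementary cost $(l,\gamma)$. Then there is no computable function $N(l,\gamma)$ such that
\[
|V_{N(l,\gamma)}(l,\gamma)-V(l,\gamma)|\le\tfrac14
\]
for all elementary costs. Nor are there a constant $C$, an integer $r$ and a computable sequence of positive rationals $\epsilon_N\to0$ such that
\[
|V_N(l,\gamma)-V(l,\gamma)|\le C\Big(\max_t\|l(t,\cdot)\|_{C^r_b}+\|\gamma\|_{C^r_b}\Big)\epsilon_N
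\]
for all $N$ and all elementary costs.
\end{corollary}

\begin{proof}
In the first case, computing $V_{N(l,\gamma)}(l,\gamma)$ within $1/12$ would contradict Theorem \ref{main}. In the second case, replace $C$ by a larger integer, and bound the norms using the coefficients of the cost. A search for an $N$ that makes the resulting bound less than $1/4$ reduces this case to the first.
\end{proof}

\end{document}
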